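# Envy-Free and Weakly Efficient Division beyond Continuous Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Vakarova proved that an envy-free and weakly Pareto efficient allocation exists when the feasible set is compact, convex and permutation invariant and utilities are continuous and concave. This paper extends that theorem in two directions.

First, utility functions are unnecessary. It suffices that strict preferences have open graphs and that no bundle lies in the convex hull of the bundles preferred to it. Permutation invariance can be weakened to a cyclic exchange property, and the commodity space can be any Hausdorff topological vector space. The conclusion also improves: no agent prefers any convex combination of the allocated bundles to her own.

Second, I determine when continuity can be relaxed to upper semicontinuity. For concave utilities on a metrizable, compact, convex and permutation-invariant set in a locally convex space, existence is guaranteed if and only if there are at most three agents. On such sets, for any number of agents, nonnegative upper semicontinuous quasi-concave utilities with a non-level utility possibility set admit an envy-free and fully Pareto efficient allocation.

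## 1. Introduction

A group that shares scarce resources usually asks two things of the outcome: that nothing be wasted, and that no member would rather have someone else's share. Whether both demands can be met depends on the constraints and on the members' preferences. It is therefore useful to know how little must be assumed about either.

Vakarova [2026, Theorem 3.1] gives an answer that does not depend on what is being divided. She takes a compact, convex and permutation-invariant set of allocations in a metrizable locally convex space. If utilities are continuous and concave, some allocation is envy-free and weakly Pareto efficient. Her framework covers divisible goods, lotteries and infinite streams of consumption.

These assumptions leave out two kinds of agents. Some have no utility function: a household that acts by unanimity has incomplete preferences, and a person who compares lotteries by regret may have cyclic ones. Others have concave utilities that are discontinuous in the topology that makes the feasible set compact. A risk-averse agent facing a continuum of states is the standard example.

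This paper makes one contribution for each kind.

**First, preferences need not be complete or transitive.** Theorem 3.1 assumes that strict preferences have open graphs and that no bundle is in the convex hull of the bundles preferred to it. The feasible set is compact and convex and allows small exchanges around cycles of agents. The theorem yields a weakly efficient allocation at which nobody prefers any mixture of the allocated bundles to her own. Its hypotheses are thus weaker than Vakarova's and its conclusion is stronger. If the feasible set is a polytope and preferences come from continuous, strictly quasi-concave utilities, full Pareto efficiency can be achieved.

**Second, there is a sharp threshold for dropping continuity.** Let the feasible set be metrizable, compact, convex and permutation invariant in a locally convex space, and let utilities be upper semicontinuous.

- With concave utilities and at most three agents, an envy-free and weakly efficient allocation exists (Theorem 8.1).
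- For every $n\ge4$ this fails, even with expected utility (Theorem 8.2).
- For every $n$, an envy-free and fully efficient allocation exists if utilities are nonnegative and quasi-concave and the utility possibility set is non-level (Theorem 8.3).

The three existence theorems rest on one tool, the Cycle Lemma. It keeps track of the ratios of welfare weights, and it requires only that weak envy be a closed condition. Part I proves the lemma and the first contribution. Part II treats semicontinuous utilities, and Appendix A verifies the counterexample.

## 2. Literature Review

### 2.1 Welfare weights

Varian [1974] observed that envy has no cycles at an efficient allocation and used this in a topological existence argument on the Pareto frontier. Svensson [1983] and Diamantaras [1992] developed that approach. Echenique, Miralles and Zhang [2021] and Vakarova [2026] search over the simplex of welfare weights.

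Cole and Tao [2021] obtain envy-freeness and full efficiency for expected utility over finitely many allocations closed under swaps. Echenique, Erlanson and Vakarova [2026] obtain the same properties in large economies with finitely many types of unequal mass. My results do not subsume these full-efficiency conclusions for linear utilities.

Caragiannis, Hansen and Rathi [2024] simplify the Cole–Tao proof by requiring an envied agent's weight to be a small multiple of the envious agent's weight. I borrow this device in the Cycle Lemma.

### 2.2 Preferences without utility functions

Equilibrium theory without ordered preferences goes back to Mas-Colell [1974] and Shafer and Sonnenschein [1975]. The closest fair-division result is due to Becker, Brandt and Rammohan [2026, Corollary 1]. For the random assignment of $n$ objects to $n$ agents with continuous convex preferences, they obtain weak efficiency and envy-freeness from a pseudo-market. Theorem 3.1 extends this from bistochastic matrices to general feasible sets, where no market is available. They also show that full efficiency can be incompatible with envy-freeness in their model, and they give conditions that restore it.

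The strengthened fairness criterion is essentially Kolm's [1973] super-equity. It says that all agents choose optimally from one convex menu, an idea studied by Richter and Rubinstein [2020].

### 2.3 Semicontinuity

Weak upper semicontinuity has been a standard assumption in infinite-dimensional equilibrium theory since Bewley [1972], from whom I also take the idea of restricting to finite-dimensional subspaces. For a heterogeneous divisible good, Hüsseinov and Sagara [2013] assume uniformly continuous, strictly monotone utilities and a closed range of utility matrices. I know of no earlier result on semicontinuous utilities over general symmetric feasible sets.

# Part I. Continuous Preferences

## 3. Existence theorem

Let $N=\{1,\dots,n\}$ with $n\ge2$. An **edge** is an ordered pair $ij$ of distinct agents. A **cycle** is a set of edges $\{i_1i_2,\dots,i_ki_1\}$ with $k\ge2$ and $i_1,\dots,i_k$ distinct.

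**Feasible allocations.** Let $X$ be a convex subset of a real Hausdorff topological vector space $E$. The feasible set $A\subseteq X^n$ satisfies two assumptions.

- **(A1)** $A$ is nonempty, compact and convex.
- **(A2)** *Cyclic exchange.* There are constants $w_1,\dots,w_n>0$ with the following property. For every $a\in A$ and every cycle $C$, there is $t>0$ such that the allocation
$$b_i=a_i+\frac{t}{w_i}(a_j-a_i)\quad\text{for } ij\in C,\qquad b_i=a_i\quad\text{for } i\text{ not on } C$$
is feasible.

**Preferences.** For $a\in A$, let $P_i(a)\subseteq X$ be the set of bundles that agent $i$ strictly prefers to $a_i$.

- **(P1)** The set $\{(a,y):y\in P_i(a)\}$ is open in $A\times X$.
- **(P2)** $a_i\notin\operatorname{co}P_i(a)$ for every $a\in A$.

**Definitions.** An allocation $a\in A$ is

- **envy-free** if $a_j\notin P_i(a)$ for all $i,j$;
- **convexly envy-free** if $P_i(a)\cap\operatorname{co}\{a_1,\dots,a_n\}=\emptyset$ for all $i$;
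- **weakly efficient** if no $b\in A$ has $b_i\in P_i(a)$ for all $i$.

A utility function $U_i$ induces the preference $P_i(a)=\{y:U_i(y)>U_i(a_i)\}$. When agents have utilities, $a$ is **Pareto efficient** if no feasible allocation raises one utility without lowering another.

**Theorem 3.1.** *Under (A1), (A2), (P1) and (P2), there is a convexly envy-free and weakly efficient allocation $a\in A$. If $A$ is a polytope, then $a$ can be chosen so that, in addition, no $b\in A\setminus\{a\}$ has $b_i\in P_i(a)\cup\{a_i\}$ for all $i$.*

**Corollary 3.2.** *Assume (A1) and (A2), and let every $U_i:X\to\mathbb R$ be continuous and quasi-concave. Then a convexly envy-free and weakly efficient allocation exists. If $A$ is a polytope and every $U_i$ is strictly quasi-concave, it can be chosen Pareto efficient.*

*Proof.* The induced preferences satisfy (P1) and (P2). In the second case, suppose $c$ Pareto dominates the allocation $a$ given by the theorem. Then $b=(a+c)/2$ differs from $a$, and each agent either keeps her bundle or strictly gains. The theorem excludes this. ∎

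## 4. Discussion of the assumptions

### 4.1 Feasible allocations

A permutation-invariant set satisfies (A2) with $w_i=t=1$. Corollary 3.2 therefore contains Vakarova's theorem, with $X$ the common projection of $A$.

Assumption (A2) is strictly weaker than permutation invariance. For example, let agent $i$ stand for a group of mass $w_i$, let $a_i$ be consumption per member, and let
$$A=\Big\{a\in X^n:\sum_i w_ia_i\in\Omega\Big\}.$$
An exchange with $t\le\min_i w_i$ keeps bundles in $X$ and leaves the aggregate unchanged, so (A2) holds. Yet $A$ is typically not permutation invariant.

Some assumption of this kind is needed. The economy of Pazner and Schmeidler [1974] has no envy-free and weakly efficient allocation [Vakarova, 2026, Proposition 4.2].

### 4.2 Preferences

Two examples satisfy (P1) and (P2) although they need not have a utility representation.

**Households.** Agent $i$ has finitely many members with continuous quasi-concave utilities. She prefers $y$ to $a_i$ when all of them do.

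**Regret.** Let $X$ be the set of lotteries on a compact metric space, for instance a space of consumption streams. Let $\phi_i$ be a continuous skew-symmetric function on pairs of outcomes. Agent $i$ prefers $y$ to $a_i$ when $\int\phi_i\,d(y\otimes a_i)>0$.

The set $P_i(a)$ may also depend on the whole of $a$, which then serves as a reference point. This is different from allowing externalities, since agent $i$ judges an alternative $b$ only through $b_i$.

## 5. Outline of the Argument

Suppose every allocation meets an objection, either from an envious agent or from a group that can do better. By compactness, finitely many objections suffice, and the problem becomes finite-dimensional. I then replace each agent's preference by a linear utility that varies continuously with the current allocation and supports these objections.

Next I maximize a weighted sum of the linear utilities and look for weights under which every envied agent is negligible relative to the agent who envies her. Such envy cannot survive, because a small exchange between the two would raise welfare.

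Several weights may tend to zero together in this search. I therefore work with their ratios, which retain the information needed to compare any two agents.

## 6. Ingredients of the Existence Proof

In this section, $A$ is a nonempty, compact, convex and metrizable subset of a Hausdorff locally convex space.

### 6.1 Ratios of weights

Let $\Delta$ be the unit simplex in $\mathbb R^n$, and let $\Delta^\circ$ be its strictly positive part. Identify $\lambda\in\Delta^\circ$ with the array
$$r_{ij}=\lambda_j/\lambda_i\in[0,\infty],\qquad i\ne j.$$
Let $\Lambda$ be the closure of the set of these arrays. It is compact and metrizable, and its points are relative probabilities in the sense of Kohlberg and Reny [1997].

On $\Lambda$, we have $r_{ij}=0$ if and only if $r_{ji}=\infty$. The formula $\lambda_i=(1+\sum_{j\ne i}r_{ij})^{-1}$ defines a continuous map from $\Lambda$ to $\Delta$. Under this map, $r_{ij}=0$ implies $\lambda_j=0$.

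A **rule** is a correspondence $\Phi:\Delta^\circ\times A\rightrightarrows A$ with nonempty convex values whose graph is closed in $\Delta^\circ\times A\times A$. Given a rule, put
$$\Gamma=\{(\lambda,a):a\in\Phi(\lambda,a)\},$$
and let $\overline\Gamma$ be the closure of $\Gamma$ in $\Lambda\times A$.

### 6.2 The Cycle Lemma

I use the theorem of Fan [1952] and Glicksberg [1952]. It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma 6.1 (Cycle Lemma).** *Fix a rule. For each edge $e$, let $F_e\subseteq\overline\Gamma$ be closed, and write $G(x)=\{e:x\in F_e\}$. Then there is $x=(r,a)\in\overline\Gamma$ such that every edge $ij\in G(x)$ with $r_{ij}>0$ lies on a cycle contained in $G(x)$.*

*Proof.* Fix a metric on $\Lambda\times A$. Let $d_e(x)$ be the distance from $x$ to $F_e$, with $d_e\equiv1$ if $F_e$ is empty. Define the continuous nonnegative functions
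$$\varphi_e(x)=\min_{\text{cycles } C\ni e}\ \max_{f\in C}d_f(x)\;-\;d_e(x).$$

For each $x$, the edges with $\varphi_e(x)>0$ contain no cycle. Indeed, on any cycle, an edge that maximizes $d_e(x)$ has $\varphi_e(x)=0$. (A similar observation underlies the voting method of Schulze [2011].)

For an integer $k\ge2$, let $\Delta_k=\{\lambda\in\Delta:\lambda_i\ge k^{-n}/n\text{ for all } i\}$. For $x\in\Delta_k\times A$, let
$$\Psi_k(x)=\{\mu\in\Delta_k:\ \mu_j\le\mu_i/k\ \text{ whenever }\varphi_{ij}(x)>0\}.$$
This set is convex. To see that it is nonempty, order the agents so that every edge with $\varphi_e(x)>0$ points forward, and take weights proportional to $1,k^{-1},\dots,k^{-(n-1)}$. The graph of $\Psi_k$ is closed because each set $\{\varphi_{ij}>0\}$ is open.

Hence $\Psi_k\times\Phi$ has a fixed point $x^k=(\lambda^k,a^k)$. It belongs to $\Gamma$ and satisfies
$$\varphi_{ij}(x^k)>0\ \Longrightarrow\ \lambda^k_j/\lambda^k_i\le1/k.$$
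Pass to a subsequence converging to some $x=(r,a)\in\overline\Gamma$.

Let $ij\in G(x)$ with $r_{ij}>0$. Then $\varphi_{ij}(x^k)=0$ for large $k$, so $\varphi_{ij}(x)=0$. Since $d_{ij}(x)=0$, some cycle through $ij$ has $d_f(x)=0$ on all its edges. The sets $F_f$ are closed, so this cycle lies in $G(x)$. ∎

### 6.3 Linearization

The next lemma is a standard partition-of-unity argument, as in Browder [1968].

**Lemma 6.2.** *Let $L$ be a Euclidean space, let $K_1,\dots,K_q\subseteq A$ be closed, and let $z_1,\dots,z_q:A\to L$ be continuous. Suppose that $0\notin\operatorname{co}\{z_p(a):a\in K_p\}$ for every $a\in A$. Then there is a continuous $g:A\to L$ with $g(a)\cdot z_p(a)>1$ whenever $a\in K_p$.*

*Proof.* Fix $a$. Strict separation and rescaling give a vector $g^a$ with $g^a\cdot z_p(a)>1$ for all $p$ such that $a\in K_p$. If there is no such $p$, take $g^a=0$.

The same vector works on a neighborhood of $a$. Nearby points lie in no additional $K_p$, and the strict inequalities persist. Cover $A$ by finitely many such neighborhoods, and average the vectors with a subordinate partition of unity. ∎

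## 7. Existence of a Fair and Weakly Efficient Allocation

*Proof of Theorem 3.1.* Suppose that no allocation has the asserted properties.

**Step 1: objections.** An *objection* consists of a nonempty set $S\subseteq N$ and continuous maps $y_i:A\to X$, $i\in S$, of one of two types.

1. $S=\{i\}$ and $y_i(a)=\sum_j\theta_ja_j$ for a fixed $\theta\in\Delta$.
2. There is a continuous $\beta:A\to A$ with $\beta_i=y_i$ for $i\in S$, and $\beta_i(a)=a_i$ for all $a$ and all $i\notin S$.

The objection is *valid* at $a$ if $y_i(a)\in P_i(a)$ for all $i\in S$. By (P1), it is valid on an open set.

Every $a\in A$ has a valid objection. If $a$ is not convexly envy-free, use type 1. If $b_i\in P_i(a)$ for all $i$ and some $b\in A$, use type 2 with $S=N$ and $\beta\equiv b$.

In the remaining case, $A$ is a polytope and some $b\in A\setminus\{a\}$ has $b_i\in P_i(a)\cup\{a_i\}$ for all $i$. Put $S=\{i:b_i\ne a_i\}$. For $a'\in A$, let $\beta(a')$ be the point nearest to $b$, in a Euclidean norm on the span of $A$, in the nonempty polytope
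$$\{c\in A:c_i=a'_i\text{ for all } i\notin S\}.$$
By Hoffman [1952], the solution set of a linear system with a fixed matrix is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty. Hence $\beta$ is continuous. Since $\beta(a)=b$, this objection is valid at $a$.

By compactness, there is a finite family of these objections such that at least one is valid at each allocation.

**Step 2: reduction to finite dimension.** If $A$ is a polytope, let $L\subseteq E$ be the span of all components of all its points. Otherwise, every type 2 objection in the family has a constant map $\beta\equiv b$. In that case, let $L$ be spanned by the components of these finitely many $b$ and of one feasible allocation.

A finite-dimensional subspace of $E$ is closed and carries the Euclidean topology. Replace $A$ by $A\cap L^n$. This set satisfies (A1) and (A2), and each $\beta$ in the family maps it into itself. Give $L$ an inner product.

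**Step 3: linear utilities.** Index the family by $p$, writing $S_p$ and $y_i^p$ for its data. Shrink the open cover by validity sets to closed sets $K_p$ that still cover $A$, so that objection $p$ is valid on $K_p$.

Fix $i$, and consider the maps $a\mapsto y_i^p(a)-a_i$ for those $p$ with $i\in S_p$. By (P2), they satisfy the hypothesis of Lemma 6.2. We obtain a continuous $g_i:A\to L$ with
$$g_i(a)\cdot\big(y_i^p(a)-a_i\big)>1\qquad\text{whenever } a\in K_p\text{ and } i\in S_p.\tag{1}$$

Define
$$\Phi(\lambda,a)=\arg\max_{b\in A}\sum_i\lambda_iw_i\,g_i(a)\cdot b_i,\qquad e_{ij}(a)=g_i(a)\cdot(a_j-a_i).$$
The objective is jointly continuous and linear in $b$, so $\Phi$ is a rule. If $(\lambda,a)\in\Gamma$, the exchange in (A2) cannot increase the objective. Therefore
$$\sum_{ij\in C}\lambda_ie_{ij}(a)\le0\qquad\text{for every cycle } C.\tag{2}$$

**Step 4: bounding envy.** Apply the Cycle Lemma to the sets
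$$F_{ij}=\{(r,a)\in\overline\Gamma:e_{ij}(a)\ge1\}.$$
Let $x=(r,a)$ be the resulting point, and choose $(\lambda^k,a^k)\in\Gamma$ converging to $x$.

The graph $G(x)$ has no cycle. Otherwise, for large $k$, all the $e_{ij}(a^k)$ on that cycle would be positive, contrary to (2). Hence any edge $ij\in G(x)$ has $r_{ij}=0$.

For such an edge, (2) applied to the cycle $\{ij,ji\}$ gives
$$e_{ij}(a^k)\le-\frac{\lambda_j^k}{\lambda_i^k}\,e_{ji}(a^k)\longrightarrow0,$$
which contradicts $e_{ij}(a)\ge1$. So $G(x)$ is empty, and $e_{ij}(a)<1$ for every edge $ij$.

**Step 5: contradiction.** Choose $p$ with $a\in K_p$. If objection $p$ has type 1, then (1) gives
$$1<\sum_{j\ne i}\theta_je_{ij}(a)\le1,$$
which is impossible.

If it has type 2, then (1) and continuity give $g_i(a^k)\cdot(\beta_i(a^k)-a_i^k)>0$ for all $i\in S_p$ and all large $k$. The other agents keep their bundles, and all weights $\lambda_i^k$ are positive. Thus $\beta(a^k)$ gives a larger objective than $a^k$, contrary to $(\lambda^k,a^k)\in\Gamma$. ∎

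# Part II. Semicontinuous Utilities

## 8. Existence and its limits

**Feasible allocations.** Throughout this part, $E$ is Hausdorff and locally convex. The set $A\subseteq E^n$ is nonempty, compact, convex, metrizable and permutation invariant, and $X$ is its common projection to $E$. To **rotate** an allocation $a$ along a cycle means to give $i$ the bundle $a_j$ for each edge $ij$ of the cycle. Rotations preserve feasibility.

**Preferences.** Each agent has an upper semicontinuous utility $U_i:X\to\mathbb R$, which is therefore bounded above. Write $u(a)=(U_i(a_i))_{i\in N}$.

Envy-freeness is no longer preserved under limits, because $U_i(a_j)$ can jump upward. The limiting step in Vakarova's proof is thus unavailable. The next two theorems show exactly when her conclusion survives.

**Theorem 8.1.** *If $n\le3$ and the utilities are upper semicontinuous and concave, there is an envy-free and weakly efficient allocation.*

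**Theorem 8.2.** *For every $n\ge4$, there is a feasible set as above, with bounded, affine, upper semicontinuous utilities, for which no allocation is both envy-free and weakly efficient.*

For larger groups, a condition on the utility frontier restores existence. Suppose the utilities are nonnegative, and let
$$V=\{v\in\mathbb R^n_+:v\le u(a)\text{ for some } a\in A\}.$$
Call $V$ **non-level** if, whenever $v,v'\in V$ satisfy $v'\ge v$ and $v'\ne v$, some $v''\in V$ exceeds $v$ in every coordinate.

**Theorem 8.3.** *Let $n$ be arbitrary. If the utilities are nonnegative, upper semicontinuous and quasi-concave, and $V$ is non-level, then there is an envy-free and Pareto efficient allocation.*

**Example 8.4 (Risk sharing).** Give $E=L^\infty[0,1]$ the weak* topology. Let $\Omega\subseteq L^\infty_+$ be nonempty, convex and compact, and put
$$A=\Big\{a\in(L^\infty_+)^n:\sum_ia_i\in\Omega\Big\},\qquad U_i(y)=\int_0^1\psi_i(y(s))\,ds.$$
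Here each $\psi_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave and strictly increasing, with $\psi_i(0)=0$.

The set $A$ is bounded and weak* closed, hence compact and metrizable. The upper level sets of $U_i$ in $X$ are bounded, convex and $L^2$-closed, hence weak* closed. Continuity generally fails: indicators of alternating dyadic intervals converge to the constant $1/2$, and a strictly concave $\psi_i$ values the limit strictly higher.

The set $V$ is non-level. If $u(b)\ge v\ge0$ and $U_i(b_i)>v_i$, then $b_i\ne0$. Sharing a small fraction of $b_i$ among the other agents puts everybody strictly above $v$. So Theorem 8.3 applies.

## 9. Proofs of the existence results

### 9.1 At most three agents

*Proof of Theorem 8.1.* Let $\Phi(\lambda,a)$ be the set of maximizers of $\lambda\cdot u$ on $A$. Upper semicontinuity makes it nonempty, and concavity makes it convex. Its graph is closed, because $\lambda^k\to\lambda\in\Delta^\circ$ and $a^k\to a$ imply $\limsup\lambda^k\cdot u(a^k)\le\lambda\cdot u(a)$. So $\Phi$ is a rule.

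Call agent $i$ **last** at $x=(r,a)\in\overline\Gamma$ if $r_{ij}=\infty$ for all $j\ne i$. At most one agent is last, and the set of points at which $i$ is last is closed. If $j$ is last, then $r_{ij}=0$ for every $i\ne j$.

**Step 1: a limit inequality.** Suppose $i$ is not last at $x=(r,a)$, and let $(\lambda^k,a^k)\in\Gamma$ converge to $x$. Let $b\in A$ satisfy
$$U_j(b_j)\ge U_j(a_j)\quad\text{for every } j\ne i\text{ with } r_{ij}>0.\tag{3}$$
I claim that
$$U_i(b_i)\le\liminf_kU_i(a_i^k)\le\limsup_kU_i(a_i^k)\le U_i(a_i).\tag{4}$$

Only the first inequality needs proof. Optimality of $a^k$ gives
$$U_i(b_i)-U_i(a_i^k)\le\sum_{j\ne i}\frac{\lambda_j^k}{\lambda_i^k}\big(U_j(a_j^k)-U_j(b_j)\big).\tag{5}$$
It suffices to show that each summand has nonpositive upper limit.

- If $r_{ij}=0$, this holds because $U_j$ is bounded above.
- If $0<r_{ij}<\infty$, it follows from (3) and upper semicontinuity.
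- Suppose $r_{ij}=\infty$. Since $i$ is not last, there is a third agent $p$ with $r_{ip}<\infty$. Then $r_{ji}=r_{jp}=0$, and there are no other agents. Write (5) for agent $j$ and an arbitrary $c\in A$ in place of $b$. All its summands fall under the first case, so $U_j(c_j)\le U_j(a_j)$. Taking $c=a^k$ gives $U_j(a_j^k)\le U_j(a_j)\le U_j(b_j)$, so the summand is nonpositive.

This proves (4). The third case is the only place where $n\le3$ is used.

**Step 2: continuity of own utility.** Taking $b=a$ in (4) shows that $U_i(a_i^k)\to U_i(a_i)$ along every sequence in $\Gamma$ that converges to a point where $i$ is not last.

The same holds for a sequence $x^k$ in $\overline\Gamma$ converging to such a point. For large $k$, agent $i$ is not last at $x^k$. We may therefore replace $x^k$ by a point of $\Gamma$ within distance $1/k$ at which her utility differs by less than $1/k$.

Since $U_i(a_j)$ is upper semicontinuous, it follows that the sets
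$$F_{ij}=\{(r,a)\in\overline\Gamma:\ i\text{ is last, or } U_i(a_j)\ge U_i(a_i)\}$$
are closed. Let $x=(r,a)$ be given by the Cycle Lemma.

**Step 3: an agent who is not last envies nobody.** Suppose $i$ is not last and envies $j$. If $r_{ij}=0$, let $b$ swap their bundles. If $r_{ij}>0$, then $ij$ lies on a cycle of $G(x)$, and we let $b$ be the rotation along it. This rotation hurts no agent who is not last.

In both cases (3) holds and $U_i(b_i)>U_i(a_i)$, contrary to (4).

**Step 4: the last agent.** If nobody is envious at $a$, put $a^*=a$. Otherwise the envious agent $\ell$ is last. Let $a_j$ be her favorite among $a_1,\dots,a_n$. Then $\ell j\in G(x)$ and $r_{\ell j}=\infty$, so $\ell j$ lies on a cycle of $G(x)$. Let $a^*$ be the rotation along this cycle.

At $a^*$, agent $\ell$ has her favorite bundle. Every other agent had a favorite bundle at $a$ and is not hurt by the rotation. Thus $a^*$ is envy-free.

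Finally, $u(a^*)\ge u(a)$. An allocation that everybody strictly prefers to $a^*$ would satisfy (3) and violate (4) for any agent who is not last. Hence $a^*$ is weakly efficient. ∎

### 9.2 A non-level frontier

The radial parametrization of the frontier used here is classical; see Varian [1974]. The Cycle Lemma removes the need for continuous utilities.

*Proof of Theorem 8.3.* By upper semicontinuity and compactness of $A$, the set $V$ is compact. For $\lambda\in\Delta$, let
$$\tau(\lambda)=\max\{t\ge0:t\lambda\in V\}.$$
No point of $V$ exceeds $\tau(\lambda)\lambda$ in every coordinate. Since $V$ is non-level, $\tau(\lambda)\lambda$ is a maximal point of $V$.

The function $\tau$ is continuous. Suppose $\lambda^k\to\lambda$ and $\tau(\lambda^k)\to t$. Then $t\lambda\in V$, so $t\le\tau(\lambda)$. If $t<\tau(\lambda)$, some point of $V$ exceeds $t\lambda$ in every coordinate. For large $k$ it also exceeds $\tau(\lambda^k)\lambda^k$ in every coordinate, which is impossible.

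Let $\Phi(\lambda)=\{a\in A:u(a)\ge\tau(\lambda)\lambda\}$. This correspondence has nonempty convex values, and its graph is closed in $\Delta\times A$. Restricted to $\Delta^\circ$, it is a rule.

If $(r,a)\in\overline\Gamma$ and $\lambda\in\Delta$ is determined by $r$, then $a\in\Phi(\lambda)$. By maximality, $u(a)=\tau(\lambda)\lambda$ and $a$ is Pareto efficient. In particular, $u(a)$ is continuous on $\overline\Gamma$, so the sets
$$F_{ij}=\{(r,a)\in\overline\Gamma:U_i(a_j)\ge U_i(a_i)\}$$
are closed.

Let $x=(r,a)$ be given by the Cycle Lemma, and suppose $i$ envies $j$ at $a$. If $r_{ij}>0$, rotating along a cycle of $G(x)$ through $ij$ is a Pareto improvement. If $r_{ij}=0$, then $\lambda_j=0$, so $U_j(a_j)=0$. Since utilities are nonnegative, swapping the bundles of $i$ and $j$ is a Pareto improvement. Both cases contradict efficiency, so $a$ is envy-free. ∎

## 10. Failure of existence with four or more agents

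This section constructs the economy of Theorem 8.2. Fix $n\ge4$, and let $T=\{3,\dots,n\}$ and $m=n-2$.

**Feasible allocations.** A **regular state** is a pair $s=(t,h)\in[0,1]\times[0,1]^T$. There is also one isolated **special state** $*$. The regular state $(0,0)$ is called the **origin**.

An **outcome** $(s,\sigma)$ consists of a state and a permutation $\sigma$ that assigns $n$ seats to the agents. Agent $i$ receives the pair $(s,\sigma(i))$, which lies in the compact metric space $Y$ of state–seat pairs.

Let $A$ be the set of profiles of marginal distributions of lotteries over outcomes, with the weak* topology. It is the continuous affine image of a compact convex set of probability measures. Hence it is compact and convex, and it is also metrizable and permutation invariant.

**Preferences.** Agent $i$ maximizes the expectation of an index $v_i:Y\to\mathbb R$. For a regular state $s=(t,h)$, put
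$$H=\max_{k\in T}h_k,\qquad \kappa(h)=1-\frac1{2m}\sum_{k\in T}h_k^2\in[\tfrac12,1].$$
Let $h^{-k}$ be $h$ with $h_k$ replaced by zero. Define **baseline payoffs**
$$f_1(s)=t-\frac{t^2}{\kappa(h)},\qquad f_2(s)=-t,\qquad f_k(s)=h_k\quad(k\in T).$$

In a regular state, agent $i$ values seat $i$ at $f_i(s)$. She values every other seat at $-2$, with the following exceptions, where $k\in T$.

| Value | Where it applies |
|---|---|
| $v_1(s,k)=\frac12\big(f_1(t,h)+f_1(t,h^{-k})\big)$ | $H\ge t$ |
| $v_1(s,2)=H/10$ | $t=0$ |
| $v_2(s,1)=-(t+H)/2$ | $H\le t$ |
| $v_k(s,1)=v_k(s,2)=1/2$ | the origin |

In the special state, seat 1 is a prize. Agents 1 and 2 value the prize at $-1$ and other seats at $-2$. Agents in $T$ value the prize at $n$ and other seats at $0$.

Each exception replaces $-2$, on a closed set, by a larger continuous function. So every $v_i$ is bounded and upper semicontinuous. By the portmanteau theorem, expected utility is upper semicontinuous, and it is clearly bounded and affine.

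**Idea of the example.** Raising $h_k$ helps agent $k$ at the expense of agent 1, but the expense vanishes when $t=0$. The baseline payoffs therefore form a set with a non-closed Pareto frontier, as in Arrow, Barankin and Blackwell [1953].

The first three rows of the table, together with the special state, create envy at every weakly efficient lottery that is not concentrated on the origin. At the origin, the fourth row makes all agents in $T$ want seats 1 and 2, while agent 2 must keep one of those seats. A single such agent could be accommodated, as in Step 4 of Section 9.1. Two cannot. Appendix A gives the proof.

## 11. Conclusion

Continuous convex preferences admit a convexly envy-free and weakly efficient allocation on every compact convex set that allows cyclic exchange. Neither concavity nor a utility representation is needed. Continuity matters more: with concave utilities on permutation-invariant sets, upper semicontinuity guarantees existence for three agents but not for four. I leave open whether Theorem 8.1 extends to quasi-concave utilities.

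## References

K. J. Arrow, E. W. Barankin, and D. Blackwell. Admissible points of convex sets. In *Contributions to the Theory of Games II*, pages 87–91. Princeton University Press, 1953.

P. Becker, F. Brandt, and S. Rammohan. Efficient and envy-free random assignment beyond expected utility. arXiv:2606.13730, 2026.

T. F. Bewley. Existence of equilibria in economies with infinitely many commodities. *Journal of Economic Theory*, 4:514–540, 1972.

F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177:283–301, 1968.

I. Caragiannis, K. A. Hansen, and N. Rathi. On the complexity of Pareto-optimal and envy-free lotteries. In *Proceedings of AAMAS*, pages 244–252, 2024.

R. Cole and Y. Tao. On the existence of Pareto efficient and envy-free allocations. *Journal of Economic Theory*, 193:105207, 2021.

D. Diamantaras. On equity with public goods. *Social Choice and Welfare*, 9:141–157, 1992.

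F. Echenique, A. Erlanson, and A. Vakarova. Fairness and incentives in combinatorial assignment. arXiv:2611.31557, 2026.

F. Echenique, A. Miralles, and J. Zhang. Fairness and efficiency for allocations with participation constraints. *Journal of Economic Theory*, 195:105274, 2021.

K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38:121–126, 1952.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

F. Hüsseinov and N. Sagara. Existence of efficient envy-free allocations of a heterogeneous divisible commodity with nonadditive utilities. *Social Choice and Welfare*, 41:923–940, 2013.

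E. Kohlberg and P. J. Reny. Independence on relative probability spaces and consistent assessments in game trees. *Journal of Economic Theory*, 75:280–313, 1997.

S.-C. Kolm. Super-équité. *Kyklos*, 26:841–843, 1973.

A. Mas-Colell. An equilibrium existence theorem without complete or transitive preferences. *Journal of Mathematical Economics*, 1:237–246, 1974.

E. A. Pazner and D. Schmeidler. A difficulty in the concept of fairness. *Review of Economic Studies*, 41:441–443, 1974.

M. Richter and A. Rubinstein. The permissible and the forbidden. *Journal of Economic Theory*, 188:105042, 2020.

M. Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare*, 36:267–303, 2011.

W. Shafer and H. Sonnenschein. Equilibrium in abstract economies without ordered preferences. *Journal of Mathematical Economics*, 2:345–348, 1975.

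L.-G. Svensson. On the existence of fair allocations. *Journal of Economics*, 43:301–308, 1983.

A. Vakarova. The power of Sperner's lemma in fair division. Working paper, 2026. See also arXiv:2605.28263.

H. R. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 9:63–91, 1974.

## A. Appendix A: Proof of Theorem 8.2

Suppose that a lottery $\pi$ over outcomes induces an envy-free and weakly efficient allocation in the economy of Section 10.

The set of expected payoff vectors is convex. By separation, there is $\lambda\in\Delta$ such that $\pi$ maximizes expected $\lambda$-weighted payoff, which I call *welfare*. Call an outcome **optimal** if it maximizes welfare among all outcomes. Then $\pi$ is concentrated on optimal outcomes.

For an outcome $(s,\sigma)$, write
$$D_{ij}=v_i(s,\sigma(j))-v_i(s,\sigma(i)).$$
Envy-freeness means that $\mathbb E_\pi D_{ij}\le0$ for all $i,j$.

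Each baseline vector $f(s)$ is the payoff of the outcome $(s,\mathrm{id})$. Let $\bar s=(0,(1,\dots,1))$, so that $f(\bar s)=(0,0,1,\dots,1)$.

### A.1 Optimal outcomes

**Fact 1.** *In an optimal outcome with the special state, the prize goes to an agent in $T$. Hence $D_{1j}\ge0$ for all $j$, and $\sum_jD_{1j}=1$.*

Otherwise agents 1 and 2 get at most $-1$ and the others get $0$, which is below $f(\bar s)$ in every coordinate.

**Fact 2.** *At the origin, agent 1 values every seat at $0$, and every payoff vector is at most $f(\bar s)$.*

This is read directly from the table.

**Fact 3.** *Let $\lambda_1+\lambda_2>0$, and consider an optimal outcome whose state $s=(t,h)$ is regular and is not the origin. Its payoff vector is at most $f(s')$ for some regular state $s'$ with the same $t$. Moreover, either $s'=s$, or agent 1 gets strictly less than $f_1(s')$.*

If nobody gets more than her baseline payoff, take $s'=s$. By the table, there are only three other possibilities.

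1. *Agent 2 has seat 1 and $H<t$.* Then agent 1 gets $-2$, agent 2 gets less than $0$, and each agent in $T$ gets at most $H<1$. This is below $f(\bar s)$ in every coordinate, so the outcome is not optimal.
2. *Agent 1 has seat 2 and $t=0<H$.* Then agent 1 gets at most $1/10$, agent 2 gets $-2$, and each $k\in T$ gets at most $h_k$. The vector $f(1/4,h)$ gives at least $1/8$ to agent 1, gives $-1/4$ to agent 2, and gives $h_k$ to each $k$. Since $\lambda_1+\lambda_2>0$, the outcome is not optimal.
3. *Agent 1 has a seat $k\in T$, with $H\ge t$ and $th_k>0$.* Then agent 1 gets strictly less than $f_1(t,h^{-k})$, and agent $k$ gets $-2$. Everybody else gets at most her baseline payoff. Take $s'=(t,h^{-k})$.

### A.2 The three cases

**Case 1: $\lambda_1=\lambda_2=0$.** Every outcome with a regular state has welfare at most $1$. Giving the prize to an agent of largest weight yields at least $n/m>1$. So $\pi$ is concentrated on the special state. By Fact 1, $\sum_j\mathbb E_\pi D_{1j}=1$, which contradicts envy-freeness.

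**Case 2: $\lambda_2\ge\lambda_1$ and $\lambda_2>0$.** For $t>0$,
$$\lambda_1f_1+\lambda_2f_2=-(\lambda_2-\lambda_1)t-\lambda_1t^2/\kappa(h)<0,$$
so $\lambda\cdot f(t,h)<\lambda\cdot f(\bar s)$. By Fact 3, every optimal outcome with a regular state has $t=0$.

If such an outcome has $H>0$, agent 1 values seat 2 at $H/10$ and every other seat at $0$. By Fact 3 she gets at most $0$, so she does not hold seat 2, and $\sum_jD_{1j}>0$.

Together with Facts 1 and 2, this shows that $\sum_jD_{1j}$ is zero at the origin and positive at every other optimal outcome. Hence $\pi$ is concentrated on the origin.

In an optimal outcome at the origin, agent 2 holds seat 1 or seat 2. Otherwise she gets $-2$, and Fact 2 shows that welfare is below $\lambda\cdot f(\bar s)$. So at most one of agents 3 and 4 holds one of these two seats. Both value agent 2's seat at $1/2$. Neither gets more than $1/2$, and at least one gets at most $0$. Thus $D_{32}+D_{42}\ge1/2$ almost surely, a contradiction.

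**Case 3: $\lambda_1>\lambda_2$.** Put $\gamma=1-\lambda_2/\lambda_1\in(0,1]$. Then
$$\lambda\cdot f(t,h)=\lambda_1\Big(\gamma t-\frac{t^2}{\kappa(h)}\Big)+\sum_{k\in T}\lambda_kh_k.$$
For fixed $h$, the unique maximizer is $t=\gamma\kappa(h)/2\in(0,1/2]$. The resulting value, $\lambda_1\gamma^2\kappa(h)/4+\sum_k\lambda_kh_k$, is strictly concave in $h$. So $\lambda\cdot f$ has a unique maximizer $s^*=(t^*,h^*)$, with
$$t^*>0,\qquad h_k^*=\min\Big\{1,\ \frac{4m\lambda_k}{\lambda_1\gamma^2}\Big\}.$$

Since $s^*\ne\bar s$, Fact 2 shows that no outcome at the origin is optimal. For any other optimal outcome with a regular state, optimality forces $s'=s^*$ in Fact 3, and each agent of positive weight gets exactly $f_i(s^*)$. Because $\lambda_1>0$, the state of the outcome is itself $s^*$. Let $H^*=\max_kh_k^*$.

*Suppose $H^*<t^*$.* Then every $h_k^*<1$, so $\lambda_k<\lambda_1/(4m)$ for all $k\in T$. Giving the prize to an agent in $T$ yields welfare at most
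$$-2\lambda_1+\frac{n\lambda_1}{4m}<0\le\lambda\cdot f(\bar s).$$
By Fact 1, the special state is not optimal.

At $s^*$, agent 1 values every seat other than seat 1 at $-2$, so she holds seat 1. Agent 2 gets at most $-t^*$ and values seat 1 at $-(t^*+H^*)/2>-t^*$. Hence $D_{21}>0$ almost surely, a contradiction.

*Suppose $H^*\ge t^*$.* Choose $k\in T$ with $h_k^*>0$. Then $\lambda_k>0$, so in every optimal outcome at $s^*$ agent $k$ gets $h_k^*$ and therefore holds seat $k$. At these outcomes,
$$D_{1k}=\tfrac12\big(f_1(t^*,(h^*)^{-k})-f_1(t^*,h^*)\big)>0.$$
By Fact 1, $D_{1k}\ge0$ at optimal outcomes with the special state. Envy-freeness therefore forces $\pi$ to be concentrated on the special state. Then $\sum_j\mathbb E_\pi D_{1j}=1$, a contradiction.

The three cases cover every $\lambda\in\Delta$. ∎
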